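# Prediction Sets for Experts Who Confuse Similar Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system can help a human expert solve a classification task by asking them to choose from a subset of the $L$ labels. De Toni et al. have shown that finding the most accurate subset is NP-hard to approximate within $L^{1-\epsilon}$. In this paper, we ask what remains of this hardness if the expert confuses labels because they are similar, as in the classical model of Shepard and Luce. For experts without response bias, we first show that, if the similarities come from a metric or from a positive semidefinite kernel, the worst-case approximation ratio is $\Theta(L^{2/3})$ for optimally tuned conformal prediction and $\Theta(\sqrt L)$ for the greedy algorithm of De Toni et al. Then, we show that, for general metrics, no efficient algorithm achieves a smaller exponent unless P = NP. However, for kernels, which include Shepard's law in Euclidean and city-block spaces of any dimension, we give a deterministic polynomial-time algorithm with ratio $6+\log_2 L$. This is optimal up to a factor $O(\log\log L)$ unless P = NP. The algorithm also handles response biases, and it works by rounding a graded prediction set that can be optimized exactly.

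## 1 Introduction

Straitouri et al. [1, 2] have proposed decision support systems that show an expert a set of labels, namely a prediction set, and ask the expert to pick one of them. A good prediction set should contain the true label, but it should also leave out the labels that the expert would mistake for it.

De Toni et al. [3] have studied how to find the best such set when the expert follows a mixture of multinomial logit models (MNLs). They have shown that conformal prediction can be suboptimal, that a greedy algorithm is never worse, and that the optimum is NP-hard to approximate within $L^{1-\epsilon}$. Since the most likely label alone achieves ratio $L$, this leaves almost no room for a general guarantee. They have suggested that some conditions on the MNLs might allow for one, without proposing any.

In their hard instances, the expert cannot tell a first label from a second, nor the second from a third, and yet never confuses the first with the third. Standard models of human identification rule this out. In these models, confusions are driven by similarity [4, 5], and similarity decays with distance in a psychological space [6, 7]. In this work, we ask how well prediction sets can be optimized when confusions have such a geometry, and whether existing methods take advantage of it.

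**Our contributions.** We consider *metric* experts, whose similarities decay exponentially in an arbitrary metric, and *kernel* experts, whose similarity matrix is positive semidefinite. The table shows the approximation ratios for experts without response bias. The last two rows are new.

| Similarities | Best conformal set | Greedy [3] | Algorithm 1 | NP-hard within |
|---|---|---|---|---|
| Arbitrary | at most $L$ | at most $L$ | n/a | $L^{1-\epsilon}$ [3] |
| Metric | $\Theta(L^{2/3})$ | $\Theta(\sqrt L)$ | n/a | $L^{1/2-\epsilon}$ |
| Kernel | $\Theta(L^{2/3})$ | $\Theta(\sqrt L)$ | $6+\log_2 L$ | $c\log L/\log\log L$ |

Thus, the greedy algorithm is essentially optimal for metric experts, while for kernel experts its ratio can be improved exponentially. We also show that, for kernel experts, the problem becomes a convex program if the system may de-emphasize labels as well as remove them. Without response bias, the largest factor that this ability can gain is $\Theta(\log L)$.

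**Further related work.** Our work draws on the literature on prediction sets, diversity maximization, and continuous relaxations.

Later work on prediction sets for human experts has considered, among other topics, teams of experts [8] and multi-round collaboration [9]. We are not aware of earlier approximation guarantees for the problem of [3] based on the geometry of the confusions.

The literature on diversity contains a special case of our objective. For equally likely labels and an unbiased metric expert, the accuracy of a set is proportional to its *spread*, as defined by Willerton [10], who bounds it by the maximum diversity. Leinster and Meckes [11] show that the maximum diversity does not depend on the order of the diversity measure. Our Proposition 5 is a weighted version of their theorem for orders 0 and 2. These works do not study how to approximate the best subset. For other diversity objectives, subset selection is known to be NP-hard in the plane [12] or approximable by convex programming [13].

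Our quadratic program belongs to the family of Motzkin–Straus programs [14], whose convex variants have been used to bound independence numbers [15, 16]. Our rounding uses convexity along coordinates, in the spirit of pipage rounding [17]. Our analysis of nested sets uses a level-set decomposition like that for revenue-ordered assortments [18].

## 2 Decision Support Systems for Similarity-Based Experts

Let $\mathcal Y=[L]=\{1,\dots,L\}$. Fix an instance with features $x$ and write $p_y=P(Y=y\mid X=x)$. Labels of probability zero are never useful, so we assume that $p_1\ge\dots\ge p_L>0$. As in [1, 3], if the true label is $y\in S$, an expert who is shown $S$ predicts it with probability $C_{yy}/\sum_{z\in S}C_{zy}$, where $C$ is their confusion matrix.

We assume that $C$ follows the similarity choice model [4, 5], *i.e.*, each column satisfies $C_{zy}\propto b_zZ_{zy}$. Here, $Z$ is a symmetric similarity matrix with entries in $[0,1]$ and unit diagonal, and $b_z>0$ is a response bias. Our goal is to approximate

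$$
\mathrm{OPT}=\max_{S\subseteq\mathcal Y}g(S),\qquad g(S)=\sum_{y\in S}\frac{p_yb_y}{\sum_{z\in S}Z_{yz}b_z}.\tag{1}
$$

Let $\beta=\max_y b_y/\min_y b_y$. The expert is *unbiased* if $\beta=1$. In that case,

$$
g(S)=\sum_{y\in S}\frac{p_y}{r_y(S)},\qquad\text{where}\quad r_y(S)=\sum_{z\in S}Z_{yz}.
$$

Rescaling $p$ does not affect approximation ratios, so we often use unnormalized weights in place of probabilities.

The hard instances of [3] are unbiased and have this form, so symmetry alone does not help. We consider two further conditions:

- The expert is a **metric expert** if $Z_{yz}=e^{-d(y,z)}$ for a pseudometric $d$. Then $Z_{yz}Z_{zy'}\le Z_{yy'}$ for all labels $y,y',z$.
- The expert is a **kernel expert** if $Z$ is positive semidefinite.

Shepard's law [6] uses $e^{-d}$ with a Euclidean or city-block distance, and satisfies both conditions in every dimension [19]. So do tree metrics, which embed isometrically in city-block space. Gaussian similarities [7] satisfy the second condition. We will also use that the expert is a metric expert whenever all off-diagonal entries of $Z$ lie in $[\eta^2,\eta]$ for some $\eta\in(0,1]$.

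## 3 On the Suboptimality of Conformal Prediction and Greedy Search

A conformal predictor whose scores rank the labels by probability outputs a set of the form $[k]$. Even with a threshold tuned for each instance, it therefore achieves at most $g_{\rm top}=\max_k g([k])$.

This can be far from optimal under the simplest geometry. Consider a star with edges of length $\ln n$. Place a set $B$ of $n^3$ labels of weight 2 at the center, and a set $T$ of $n^2$ labels of weight 1 at distinct leaves. For an unbiased expert, $g(T)\ge n^2/2$. However, $B$ contributes at most 2 to any set. Moreover, if $[k]$ meets $T$, it contains $B$, so each of its labels in $T$ has $r_y\ge n^2$. Hence $g_{\rm top}\le3$, and the ratio is $\Omega(L^{2/3})$. This is the worst case. (Proofs not given in the main text are in Appendix A.)

**Theorem 1.** *For every unbiased metric or kernel expert, $\mathrm{OPT}\le3L^{2/3}g_{\rm top}$. This is tight up to a constant factor, even for experts satisfying both conditions.*

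The greedy algorithm of [3] runs one round for each $k$. Round $k$ starts from the empty set and repeatedly adds the label of $[k]$ with the largest marginal gain, until none is left. Let $g_{\rm gr}$ be the value of the best set visited in any round.

**Theorem 2.** *For every unbiased metric or kernel expert, $\mathrm{OPT}\le12\sqrt L\,g_{\rm gr}$. This is tight up to a constant factor, even for experts satisfying both conditions.*

Both upper bounds rest on one fact. If two labels drawn independently from a distribution have average similarity $1/D$, then no label has average similarity above $1/\sqrt D$ to that distribution.

## 4 On the Hardness of Finding Near-Optimal Prediction Sets

We first show that, under the triangle inequality alone, the exponent achieved by the greedy algorithm cannot be improved.

**Theorem 3.** *For every $\epsilon>0$, approximating $\mathrm{OPT}$ within $L^{1/2-\epsilon}$ is NP-hard for unbiased metric experts.*

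In the proof, we encode a graph using two distances, one twice the other. The resulting matrix need not be positive semidefinite, so kernel experts require a different reduction.

**Theorem 4.** *For unbiased experts, the following hold.*

*(a) For some constant $c>0$, approximating $\mathrm{OPT}$ within $c\log L/\log\log L$ is NP-hard, even for experts who are both metric and kernel experts.*

*(b) Approximating $\mathrm{OPT}$ within any constant is NP-hard, even if the labels are given as points $\xi_y$ in Euclidean space and $Z_{yz}=e^{-\|\xi_y-\xi_z\|_2}$.*

In the proof, we replace the vertices of a graph by clusters of labels that have equal total probability but very different sizes. A large cluster can then overwhelm a small one through similarities that are too weak to violate positive semidefiniteness. The hardness factor in (a) is proportional to the number of cluster sizes used.

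## 5 On the Approximability of the Problem for Kernel Experts

In this section, we show that Theorem 4(a) is nearly tight.

**Graded prediction sets.** Suppose that the system could multiply the bias of each label by any $t_y\in[0,1]$. We call $t$ a *graded prediction set*; ordinary sets correspond to $t\in\{0,1\}^L$. With $w_y=t_yb_y$, the accuracy becomes

$$
h(w)=\sum_{y:\,w_y>0}\frac{p_yw_y}{(Zw)_y}.
$$

Since $h$ is invariant under scaling, the best graded set achieves $\sup_{w\ge0}h(w)$, whatever the biases are. This supremum is the value of a quadratic program:

$$
U=\max_{v\ge0}\ 2\sum_y\sqrt{p_y}\,v_y-v^\top Zv.\tag{2}
$$

**Proposition 5.** *For every similarity matrix and all positive weights, $\max_{w\ge0}h(w)=U$, and thus $\mathrm{OPT}\le U$. Every maximizer $v$ of (2) satisfies*

$$
h(v)=\sum_y\sqrt{p_y}\,v_y=v^\top Zv=U,\qquad v_y\le\sqrt{p_y},\qquad (Zv)_y=\sqrt{p_y}\ \text{ if }v_y>0.
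$$

For kernel experts, (2) is a convex program.

**A rounding algorithm.** To turn $v$ into an ordinary set, we use the function

$$
F(\pi)=\sum_y\frac{p_yb_y\pi_y}{b_y+\sum_{z\ne y}Z_{yz}b_z\pi_z},\qquad\pi\in[0,1]^L.
$$

It agrees with $g$ on indicator vectors and is convex in each coordinate separately. Thus, each coordinate can be moved to 0 or 1 without decreasing $F$.

> **Algorithm 1: Convex rounding**
>
> **Input:** probabilities $p$, biases $b$, positive semidefinite similarity matrix $Z$
>
> 1. Compute a maximizer $v$ of (2).
> 2. Let $H=\{y:p_y\ge\max_z p_z/(4L)\}$. Let $s_{\min}$ and $s_{\max}$ be the extreme values of $\sqrt{p_y}/b_y$ over $H$.
> 3. For $j=0,\dots,\lfloor\log_2(s_{\max}/s_{\min})\rfloor+1$:
>    - Set $\lambda=2^js_{\min}$ and $\pi_y=\min\{1,v_y/(\lambda b_y)\}$ for all $y$.
>    - For $y=1,\dots,L$, replace $\pi_y$ by 0 or 1, whichever gives the larger $F(\pi)$.
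>    - Set $S_j=\{y:\pi_y=1\}$.
> 4. Return the set $S_j$ with the largest $g(S_j)$.

**Theorem 6.** *Let $\rho=\min\{L,p_1/p_L\}$. For every kernel expert, Algorithm 1 can be implemented in deterministic polynomial time on rational inputs and returns a set $S$ with*

$$
g(S)\ \ge\ \frac{U}{6+\log_2(\beta^2\rho)}\ \ge\ \frac{\mathrm{OPT}}{6+\log_2(\beta^2L)}.
$$

In the proof, we show that a label keeps a constant fraction of its contribution to $U$ when $\lambda$ is close to $\sqrt{p_y}/b_y$, and that logarithmically many scales cover all the labels that matter. By returning the better of $S$ and the greedy set, one also retains the guarantee of [3] against conformal prediction.

Finally, the comparison with $U$ is tight up to a constant for unbiased experts, and some dependence on the biases is necessary.

**Proposition 7.** *(a) There are unbiased experts with tree metrics for which $U/\mathrm{OPT}=\Omega(\log L)$. (b) For kernel experts with unrestricted biases, approximating $\mathrm{OPT}$ within $L^{1-\epsilon}$ is NP-hard for every $\epsilon>0$.*

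## 6 Discussion and Limitations

**Hardness analysis.** A factor $O(\log\log L)$ separates our bounds for kernel experts. For Euclidean distances, we rule out constant ratios but do not determine the best ratio. That reduction uses unbounded dimension.

**Methodology.** We assume that $p$ and $C$ are known and that the expert follows the similarity choice model. Within this model, both of our conditions can be checked from the confusion matrix, because $Z_{yz}^2=C_{yz}C_{zy}/(C_{yy}C_{zz})$. If $Z$ has smallest eigenvalue $-\tau<0$, one can run Algorithm 1 on $(Z+\tau I)/(1+\tau)$. This changes $g$, and hence the ratio, by a factor of at most $1+\tau$.

**Evaluation.** Our results are worst-case bounds and are most informative for large label sets. We have not tested whether real experts satisfy our conditions, or whether an interface can implement graded sets. Algorithm 1 does not require such an interface.

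**Broader impact.** Maximizing average accuracy may remove rare labels that resemble common ones. Misclassification costs that depend on the true label can be absorbed into the weights $p_y$, but we give no guarantee for individual labels.

## 7 Conclusions

The difficulty of choosing a prediction set depends on the geometry of the expert's confusions. For unbiased experts, the best efficient approximation ratio is nearly linear in the number of labels in general, about its square root for metric experts, and about its logarithm for kernel experts. In the last case, conformal prediction and greedy search can both lose polynomial factors, which rounding a single convex program avoids.

## A Proofs

We write $\alpha(G)$ for the independence number of a graph $G$ and $A_G$ for its adjacency matrix.

### A.1 Proof of Proposition 5

The maximum in (2) is attained because $v^\top Zv\ge\|v\|_2^2$ for $v\ge0$. At a maximizer, the first-order condition gives $(Zv)_y=\sqrt{p_y}$ whenever $v_y>0$. Since $v_y\le(Zv)_y$, we have $v_y\le\sqrt{p_y}$. The same condition gives $h(v)=\sum_y\sqrt{p_y}v_y=v^\top Zv$, so all three equal $U$.

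Conversely, given $w\ge0$, let $u_y=\sqrt{p_y}\,w_y/(Zw)_y$ on the support of $w$, and $u_y=0$ elsewhere. Then $\sum_y\sqrt{p_y}u_y=h(w)$. On the support,

$$
2u_yu_z\le u_y^2\frac{w_z}{w_y}+u_z^2\frac{w_y}{w_z}.
$$

Since $Z$ is symmetric and nonnegative, it follows that

$$
u^\top Zu\le\sum_{y:\,w_y>0}u_y^2\frac{(Zw)_y}{w_y}=h(w).
$$

Hence $U\ge2h(w)-h(w)=h(w)$. ∎

### A.2 Proof of Theorem 1

Let $D_k$ be the value of (2) for the labels $[k]$ with all weights equal to 1, and let $D_0=0$. By (2) and Proposition 5, $1=D_1\le\dots\le D_L\le L$.

**Lemma 8.** *For an unbiased metric or kernel expert:*

*(i) $\mathrm{OPT}\le\sum_kp_k(D_k-D_{k-1})$.*

*(ii) For each $k$, there is a probability vector $\mu$ supported on $[k]$ such that $\mu_z\le1/D_k$ and $(Z\mu)_z\le D_k^{-1/2}$ for all $z\in\mathcal Y$.*

*Proof.* For (i), set $p_{L+1}=0$. Using $r_y(S)\ge r_y(S\cap[k])$ and Proposition 5,

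$$
g(S)=\sum_k(p_k-p_{k+1})\sum_{y\in S\cap[k]}\frac1{r_y(S)}\le\sum_k(p_k-p_{k+1})D_k.
$$

Summation by parts gives the claim.

For (ii), let $v$ attain $D_k$ and set $\mu=v/D_k$. By Proposition 5, $\mu$ is a probability vector with $\mu_z\le1/D_k$ and $\mu^\top Z\mu=1/D_k$. It remains to show that $(Z\mu)_z^2\le\mu^\top Z\mu$. For a kernel expert, this is the Cauchy–Schwarz inequality, as $Z_{zz}=1$. For a metric expert,

$$
(Z\mu)_z^2=\sum_{y,y'}\mu_y\mu_{y'}Z_{yz}Z_{zy'}\le\sum_{y,y'}\mu_y\mu_{y'}Z_{yy'}.\qquad\square
$$

Fix $k$ and take $\mu$ from the lemma. By Jensen's inequality,

$$
g([k])\ge p_kD_k\sum_{y\le k}\frac{\mu_y}{r_y([k])}\ge\frac{p_kD_k}{\sum_{z\le k}(Z\mu)_z}\ge\frac{p_kD_k^{3/2}}L.
$$

Also, $g_{\rm top}\ge p_1\ge p_k$. Therefore $p_k\le g_{\rm top}\min\{1,LD_k^{-3/2}\}$. The last factor is nonincreasing in $D_k$, so Lemma 8(i) gives

$$
\mathrm{OPT}\le g_{\rm top}\int_0^\infty\min\{1,Lt^{-3/2}\}\,dt=3L^{2/3}g_{\rm top}.
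$$

Tightness was shown in Section 3. ∎

### A.3 Proof of Theorem 2

*Upper bound.* Fix $k$, take $\mu$ from Lemma 8, and let $S$ be a set visited in round $k$. For $y\in[k]$, define

$$
\Lambda(y)=p_k\bigl(1-r_y(S)\bigr)-\sum_{z\in S}Z_{yz}\frac{p_z}{r_z(S)}.
$$

If $y\in S$, then $\Lambda(y)\le0$. If $y\notin S$, its marginal gain is

$$
\frac{p_y}{1+r_y(S)}-\sum_{z\in S}\frac{p_zZ_{yz}}{r_z(S)\,(r_z(S)+Z_{yz})}\ \ge\ \Lambda(y),
$$

because $p_y\ge p_k$ and $r_z(S)\ge1$. Moreover, Lemma 8(ii) gives

$$
\sum_y\mu_y\Lambda(y)\ge p_k-\frac{p_k|S|+g(S)}{\sqrt{D_k}}.\tag{3}
$$

Suppose that $g_{\rm gr}<p_k\sqrt{D_k}/6$. If $g(S)\ge p_k|S|/2$, as holds for the empty set, then

$$
p_k|S|+g(S)\le3g(S)\le3g_{\rm gr}<p_k\sqrt{D_k}/2.
$$

By (3), some $y\in[k]\setminus S$ then has marginal gain above $p_k/2$. So the round continues, and the next set again satisfies $g(S)\ge p_k|S|/2$. By induction, the round never ends, which is a contradiction.

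Thus $p_k\le6g_{\rm gr}D_k^{-1/2}$ for every $k$, and Lemma 8(i) gives

$$
\mathrm{OPT}\le6g_{\rm gr}\int_0^Lt^{-1/2}\,dt=12\sqrt L\,g_{\rm gr}.
$$

*Tightness.* Let $n>12$. Take a label $y_0$ of weight $12n$, a set $B$ of $n^2$ labels of weight 2, and a set $T$ of $n^2$ labels of weight 1. Distinct labels have similarity

- $1$ within $B$, and $2/(n^2+1)$ within $T$;
- $1/n^2$ between $y_0$ and $B$;
- $1/n$ between $T$ and $B\cup\{y_0\}$.

Once $B$ is identified to a point, all off-diagonal entries lie in $[n^{-2},n^{-1}]$, so this is a metric expert. Next, take unit vectors $e,f$ with inner product $n^{-2}$. Represent $y_0$ by $e$, the labels in $B$ by $f$, and the labels in $T$ by $n(e+f)/(n^2+1)$. Then $Z$ is the Gram matrix of these vectors plus a nonnegative diagonal matrix, so this is also a kernel expert.

Every round first selects $y_0$. Suppose that the current set consists of $y_0$ and $s<n^2$ labels of $B$, so that $1\le r_{y_0}\le2$. Adding a label of $B$ increases the total contribution $2s/(s+n^{-2})$ of $B$ and costs $y_0$ at most $12/n<1$. Adding a label of $T$ contributes at most 1 and costs $y_0$ at least $12/(2\cdot3)=2$. So the algorithm adds all of $B$ before any label of $T$.

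Each label of $T$ in a visited set therefore has $r_y\ge n$, and $g_{\rm gr}\le12n+2+n$. Since $g(T)\ge n^2/3$ and $L=2n^2+1$, the ratio is $\Omega(\sqrt L)$. ∎

### A.4 Proof of Theorem 3

For every $\delta>0$, it is NP-hard to distinguish $L$-vertex graphs with $\alpha(G)\ge L^{1-\delta}$ from those with $\alpha(G)\le L^\delta$ [20]. Use the vertices as labels of weight 1 and let $q=\lceil\sqrt L\rceil$. Give distinct labels similarity $1/q$ if they are adjacent, and $1/q^2$ otherwise. This is a metric expert.

In an independent set, every label has $r_y\le2$, so $\mathrm{OPT}\ge\alpha(G)/2$. For any $S$, the Caro–Wei inequality [21] applied to the induced subgraph $G[S]$ gives

$$
g(S)\le q\sum_{y\in S}\frac1{1+\deg_{G[S]}(y)}\le q\,\alpha(G).
$$

The two cases differ by a factor of at least $L^{1/2-2\delta}/4$. Taking $\delta<\epsilon/2$ completes the proof. ∎

### A.5 Proof of Theorem 4

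We start from 3CNF formulas in which each variable occurs in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas (YES instances) from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses (NO instances) [22]. The first lemma is the construction of [23, 24], with the parameters that we need.

**Lemma 9.** *Given such a formula with $m$ clauses and an integer $2\le k\le m$, one can construct in polynomial time a graph $G$ of maximum degree $k^{O(1)}$ and a partition of its vertices into $Q$ possibly empty cliques, where $m\le Q\le mk^{O(1)}$. For YES instances, $\alpha(G)=Q$. For NO instances, $\alpha(G)\le Q/k$.*

*Proof.* We use the standard hitting property of expander walks [25, Ch. 21]. There are constants $d_0$ and $\gamma<1$ and an efficiently constructible $d_0$-regular multigraph on the clauses such that any set of density at most $1-\epsilon_0$ contains at most a $\gamma^{t-1}$ fraction of the walks with $t$ vertices. Choose $t=O(\log k)$ with $\gamma^{t-1}\le1/k$.

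A vertex of $G$ is such a walk together with an assignment to the variables of its clauses that satisfies all of them. Two vertices are adjacent if they disagree on a variable. Each of the $Q=md_0^{t-1}$ walks gives a clique with at most $7^t$ vertices. Each clause lies on at most $td_0^{t-1}$ walks, so the degree is at most $3t\cdot5\cdot td_0^{t-1}\cdot7^t=k^{O(1)}$.

A satisfying assignment gives an independent set that meets every clique. Conversely, the assignments in an independent set extend to one assignment, which satisfies every clause on the corresponding walks. In a NO instance, there are at most $Q/k$ such walks. □

Both reductions have the following form. Let $\Gamma$ be a graph whose vertices have integer *levels*, with edges only between different levels. Replace each vertex on level $i$ by a *cluster* of $N_i$ labels of weight $1/N_i$. Each cluster thus contributes at most 1 to $g(S)$.

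**Lemma 10.** *Let $M\ge1$. Suppose that labels in adjacent clusters on levels $i<j$ have similarity at least $M^2/N_j$. Then, for every $S$, there is an independent set $J$ of $\Gamma$ such that each cluster outside $J$ contributes at most $1/M$ to $g(S)$.*

*Proof.* Call a cluster active if $S$ contains at least a $1/M$ fraction of it. Let $J$ consist of the active clusters that have no active neighbor on a higher level. This set is independent. An inactive cluster contributes at most $1/M$. In a cluster with an active neighbor on a higher level $j$, every label has $r_y(S)\ge(N_j/M)(M^2/N_j)=M$. So this cluster also contributes at most $1/M$. □

**Part (a).** Take $G=(V,E)$ from Lemma 9 with $k=\lfloor\log m/\log\log m\rfloor$, where we may assume that $m$ is large. Let $\Delta$ be its maximum degree and let $M=k(\Delta+1)$.

Let $\Gamma$ have vertex set $[k]\times V$, with $(i,u)$ on level $i$. Join $(i,u)$ and $(j,u')$ if $i\ne j$ and $uu'\in E$. Then $\Gamma$ has at most $MQ$ vertices and maximum degree at most $M$. A *cell* is a set $\{i\}\times\mathcal K$, where $\mathcal K$ is one of the $Q$ cliques.

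Let $P_{aa'}=1$ if $a$ and $a'$ lie in the same cell, including when $a=a'$, and $P_{aa'}=0$ otherwise. Define

$$
K=I+A_\Gamma/M+P.
$$

Its entries lie in $[0,2]$. It is positive semidefinite because $I+A_\Gamma/M$ is diagonally dominant and $P$ consists of all-ones blocks.

Set $L_0=|V|\sum_{i=1}^kM^{6i}$, $N=9L_0$ and $N_i=NM^{6i}$. The number of labels is $L=NL_0=N^2/9$. For distinct labels $y,z$ in clusters $a,a'$ on levels $i,j$, set

$$
Z_{yz}=\frac{K_{aa'}}{\sqrt{N_iN_j}}+\frac1L.\tag{4}
$$

These numbers are rational and lie between $1/L$ and $3/N=L^{-1/2}$, so this is a metric expert. If (4) is also used on the diagonal, it defines a positive semidefinite matrix with diagonal entries at most 1. Raising them to 1 preserves positive semidefiniteness, so this is also a kernel expert.

*YES instances.* Take an independent set of $Q$ vertices of $G$, and let $S$ be the union of their clusters on all levels. On these clusters, $K$ equals $2I$. So each $y\in S$ has $r_y(S)\le1+2+1$, and $\mathrm{OPT}\ge kQ/4$.

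*NO instances.* Fix $S$. For adjacent clusters on levels $i<j$, (4) is at least $M^{3(j-i)-1}/N_j\ge M^2/N_j$. Take $J$ from Lemma 10. The clusters outside $J$ contribute at most $Q$ in total.

If $S$ contains $s$ labels from a cell on level $i$, each of them has $r_y(S)\ge s/N_i$. Hence each cell contributes at most 1, and it remains to count the cells that meet $J$.

Call a clique $\mathcal K$ *repeated* if at least two of its cells meet $J$. Then $J$ contains $(i,u)$ and $(j,u')$ with $i\ne j$ and $u,u'\in\mathcal K$, and independence forces $u=u'$. So each repeated clique has a vertex $u_{\mathcal K}$ that appears in $J$ on two levels. For distinct repeated cliques $\mathcal K,\mathcal K'$, we can therefore choose $i\ne j$ with $(i,u_{\mathcal K}),(j,u_{\mathcal K'})\in J$. It follows that the vertices $u_{\mathcal K}$ form an independent set in $G$.

Thus $J$ meets at most $Q+k\alpha(G)\le2Q$ cells, and $\mathrm{OPT}\le3Q$.

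The gap is $k/12$. Since $M^{6k}=k^{O(k)}=m^{O(1)}$, we have $L=m^{O(1)}$. The reduction is therefore polynomial, and $k=\Omega(\log L/\log\log L)$.

**Part (b).** Apply Lemma 9 with a constant parameter $\kappa$. The resulting graph $G$ has constant maximum degree $\Delta$, and we may assume that it has $n\ge2$ vertices. Let $\Gamma=G$, with levels given by a greedy proper coloring with colors $1,\dots,\ell$, where $\ell=\Delta+1$. Set

$$
\sigma=(18\ell\ln n)^2,\qquad R_i=\sqrt{8\sigma\ell i},
$$

and choose integers $N_i\in[e^{R_i},2e^{R_i}]$. Since $R_i\le3\ell\sqrt\sigma=54\ell^2\ln n$, the number of labels is polynomial in $n$.

For vertices $u,u'$ on levels $i,j$, define

$$
W_{uu'}=\sigma\ell\bigl(4\min\{i,j\}-\mathbb 1[i=j]\bigr)+\sigma\bigl((\ell+\tfrac12)I+A_G\bigr)_{uu'}.
$$

The matrix $(\min\{i,j\})_{i,j\le\ell}$ is positive definite. Its inverse is tridiagonal, with diagonal entries at most 2 and adjacent entries $-1$, so the inverse has norm at most 4. Hence the first term of $W$ is positive semidefinite. So is the second, by diagonal dominance. Thus $W$ is the Gram matrix of some vectors $\omega_u$.

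Place each label $y$ in the cluster of a vertex $u$ on level $i$ at $\xi_y=\omega_u+(R_i/\sqrt2)e_y$, where the $e_y$ are orthonormal and orthogonal to every $\omega_u$. For distinct labels in clusters $u,u'$ on levels $i\le j$, expanding gives

$$
\|\xi_y-\xi_z\|_2^2-R_j^2=\begin{cases}0&\text{if }u=u',\\(2\ell+1)\sigma&\text{if }u\ne u'\text{ and }i=j,\\\sigma&\text{if }i<j\text{ and }uu'\notin E,\\-\sigma&\text{if }uu'\in E.\end{cases}
$$

Since $\sigma\le R_j^2$, the distance in the last three cases differs from $R_j$ by at least $\sigma/(3R_j)\ge2\ln n$. So the similarity is at least $n^2/N_j$ between adjacent clusters, and at most $n^{-2}e^{-R_j}$ between distinct nonadjacent clusters.

Lemma 10 with $M=n$ gives $\mathrm{OPT}\le\alpha(G)+1$. In the union of the clusters of an independent set, each label has $r_y\le1+2+2n/n^2\le4$. Hence $\mathrm{OPT}\ge\alpha(G)/4$.

Finally, one can compute rational coordinates in polynomial time that preserve every distance up to an additive $0.1$. This changes $g$ by a factor of at most $e^{0.1}$. For $m\ge\kappa$, the gap is therefore $\Omega(\kappa)$, and $\kappa$ is arbitrary. ∎

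### A.6 Proof of Theorem 6

We first assume exact square roots. Let $a_y=v_y/\sqrt{p_y}$. By Proposition 5, $a_y\in[0,1]$ and $\sum_yp_ya_y=U$. Since $U\ge\mathrm{OPT}\ge\max_z p_z$, the labels outside $H$ contribute at most $U/4$ to this sum. Hence

$$
\sum_{y\in H}p_ya_y\ge\tfrac34U.\tag{5}
$$

Fix $j$, let $\lambda=2^js_{\min}$, and put $\theta_{yj}=\sqrt{p_y}/(\lambda b_y)$. Before rounding,

$$
\pi_y=\min\{1,a_y\theta_{yj}\}\ge a_y\min\{1,\theta_{yj}\}.
$$

Moreover, if $v_y>0$, Proposition 5 gives

$$
\sum_{z\ne y}Z_{yz}b_z\pi_z\le\frac{(Zv)_y}\lambda=b_y\theta_{yj}.
$$

As a function of $\pi_y$, the term of $F$ indexed by $y$ is linear and all other terms are convex. So rounding does not decrease $F$, and

$$
g(S_j)\ge\sum_yp_ya_y\,\psi(\theta_{yj}),\qquad\text{where}\quad\psi(\theta)=\frac{\min\{1,\theta\}}{1+\theta}.\tag{6}
$$

For each $y\in H$, the algorithm tries two consecutive scales at which $\theta_{yj}$ takes the values $\theta$ and $\theta/2$ for some $\theta\in[1,2)$. These satisfy

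$$
\psi(\theta)+\psi(\theta/2)=\frac1{1+\theta}+\frac\theta{2+\theta}=1-\frac1{3+\theta+2/\theta}\ge\frac45.
$$

Summing (6) over $j$ and using (5), we obtain $\sum_jg(S_j)\ge\frac35U$.

Within $H$, weights differ by a factor of at most $4\rho$, so $s_{\max}/s_{\min}\le2\beta\sqrt\rho$. There are therefore at most $3+\frac12\log_2(\beta^2\rho)$ scales, and

$$
\max_jg(S_j)\ge\frac65\cdot\frac U{6+\log_2(\beta^2\rho)}.
$$

To avoid irrational numbers, run the algorithm on weights $p'_y\in[p_y,1.1p_y]$ that are squares of rationals of polynomial bit length. This does not decrease $U$. Weights within $H$ still differ by a factor of at most $\min\{4L,1.1p_1/p_L\}\le4\rho$. Returning to $p$ loses a factor of at most $1.1<6/5$, which gives the stated bound.

With these weights, (2) is a convex quadratic program with rational data, which can be solved exactly in polynomial time [26]. The remaining steps evaluate $F$ polynomially many times. ∎

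### A.7 Proof of Proposition 7

**Part (a).** Take a path with vertices $1,\dots,k$ and edges of length $\ln2$. Attach $16^i$ leaves to vertex $i$ by edges of length $i\ln4$. These leaves are the labels on level $i$, and each has weight $16^{-i}$. Then $k=\Theta(\log L)$, and distinct labels on levels $i,j$ have similarity $2^{-|i-j|}4^{-i-j}$.

Let $w_y=4^{-i}$ on level $i$. Then $(Zw)_y\le w_y(1+\sum_j2^{-|i-j|})\le4w_y$, so $U\ge h(w)\ge k/4$.

Now let $S$ be nonempty, let $a_i$ be the fraction of level $i$ that it contains, and choose $j$ to maximize $2^{j/2}a_j$. A level $i>j$ contributes at most $a_i\le2^{-(i-j)/2}$. On a level $i\le j$, every label of $S$ has $r_y(S)\ge2^{j-i}a_j$, so the level contributes at most $a_i/(2^{j-i}a_j)\le2^{-(j-i)/2}$. Therefore

$$
\mathrm{OPT}\le\sum_{t\in\mathbb Z}2^{-|t|/2}<6.
$$

**Part (b).** Given a graph $G$ on $[L]$, take unit weights, $Z=I+A_G/L$ and $b_y=L^{2y}$. The matrix $Z$ is diagonally dominant, so this is a kernel expert, and the biases have polynomial bit length.

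An independent set $S$ has $g(S)=|S|$. In an arbitrary set $S$, a label $y$ with a neighbor $z>y$ in $S$ contributes at most $Lb_y/b_z\le1/L$. The remaining labels of $S$ form an independent set. Hence $\alpha(G)\le\mathrm{OPT}\le\alpha(G)+1$, and the claim follows from the hardness result stated in Appendix A.4. ∎
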